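\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,a4wide,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Sz\'asz-Type Inequalities for Hyperstable Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
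Let $P(\lambda)=I_n+\lambda A_1+\lambda^2A_2+\dots+\lambda^dA_d$ be hyperstable with respect to the open upper half-plane. The spectral radius of the matrix $P(\lambda)$ is shown to satisfy a Sz\'asz-type inequality, that is, a Gaussian bound which depends on $A_1,A_2$ but not on the degree or the other coefficients. The same is shown for the norm of $P(\lambda)$ under a rigidity condition on $(A_1,A_2)$, which holds outside a proper algebraic subset. Thus a question of Szyma\'nski and Wojtylak, known to have a negative answer for $A_1=A_2=0$, has a positive answer for almost all pairs. The exponent is $(\sigma/2+\eps)|\lambda|^2$ with an explicit $\sigma$, and the factor $1/2$ is optimal. Under the rigidity condition, a Lindwart--P\'olya theorem and a multivariate inequality follow. A Landau-type theorem for hyperstability in discs is also proved.
\end{abstract}

\maketitle

{\footnotesize
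\noindent\textbf{Keywords}: matrix polynomial, hyperstability, Sz\'asz inequality, determinantal curve, normal family.

\noindent\textbf{MSC2020}: 15A22, 15A45, 30C15, 30D45, 14M12.\par}

\section{Introduction}

Consider a matrix polynomial
\begin{equation}\label{P}
P(\lambda)=I_n+\lambda A_1+\lambda^2A_2+\dots+\lambda^dA_d\qquad (A_j\in\Comp^{n,n})
\end{equation}
with no eigenvalues in the open upper half-plane $H$. How large can $P(\lambda)$ be if $A_1$ and $A_2$ are known, but the degree and the remaining coefficients are not? For a scalar polynomial $p(\lambda)=1+a_1\lambda+a_2\lambda^2+\cdots$ the answer is the inequality of Sz\'asz \cite{Sza43}. In the form given by de Branges \cite[Lemma 5]{deB61} it reads
\begin{equation}\label{dB}
|p(\lambda)|\le\exp\Bigl(\re(a_1\lambda)+\tfrac12\bigl(|a_1|^2-2\re a_2\bigr)|\lambda|^2\Bigr),\qquad\lambda\in\Comp .
\end{equation}
This is the compactness statement behind the description of limits of stable polynomials \cite[Chapter VIII]{Lev80}. Multivariate versions were found by Borcea and Br\"and\'en \cite{BorB09}, in their classification of stability preservers, and by Knese \cite{Kne19}.

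For $n\ge2$ the location of the eigenvalues alone gives no bound, see Example~\ref{exstable}. In order to carry the scalar theory over to matrices, Szyma\'nski and Wojtylak \cite{SzyW23} introduced \emph{hyperstability with respect to a set $D$}: for each vector $x\ne0$ there should exist a vector $y$ such that $y^*P(\lambda)x$ has no zeros in $D$. They obtained Gauss--Lucas and polarization theorems for this notion. Their Sz\'asz-type inequality \cite[Proposition 4.5]{SzyW23}, however, needs the stronger assumption that the numerical range lies in a half-plane, and they asked whether hyperstability implies any inequality of this kind. Pikul, Szyma\'nski and Wojtylak \cite[Example 3.1]{PSW} answered in the negative by means of the hyperstable polynomials
\begin{equation}\label{PSWex}
\begin{bmatrix}1&\lambda^d\\0&1\end{bmatrix},\qquad d\ge3,
\end{equation}
for which $A_1=A_2=0$. Their positive result \cite[Theorem 3.2]{PSW} assumes a factorisation into linear terms subject to a trace condition, and the bound contains the factor $n^{d/2}$. We know of no earlier bound independent of the degree that is derived from hyperstability.

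We show that \eqref{PSWex} is exceptional. Let $P(\lambda)$ in \eqref{P} be hyperstable with respect to $H$ and put
\begin{equation}\label{sigma}
\sigma=\re\tr(A_1^2-2A_2)+(\im\tr A_1)^2 .
\end{equation}
Our main result, Theorem~\ref{sharp}, has two parts. First, with no further assumption, the spectral radius of the matrix $P(\lambda)$ satisfies, for every $\eps>0$,
\begin{equation}\label{mainrho}
\rho(P(\lambda))\le C\exp\Bigl(\bigl(\tfrac\sigma2+\eps\bigr)|\lambda|^2\Bigr),\qquad\lambda\in\Comp,
\end{equation}
where $C$ depends only on $A_1$, $A_2$ and $\eps$. Second, if the projective curve
\begin{equation}\label{curve}
\det(z_0I_n+z_1A_1+z_2A_2)=0
\end{equation}
is smooth, then also
\begin{equation}\label{mainnorm}
\norm{P(\lambda)}\le C'\exp\Bigl(\bigl(\tfrac\sigma2+\eps\bigr)|\lambda|^2\Bigr),\qquad\lambda\in\Comp,
\end{equation}
where $C'$ again depends only on $A_1$, $A_2$ and $\eps$. Smoothness fails only on a proper algebraic subset of pairs, while the pairs arising from hyperstable polynomials form a set with nonempty interior. In this sense the question from \cite{SzyW23} has a positive answer almost always. For no $n$ can the factor $1/2$ be lowered (Example~\ref{exsharp}). The constants $C,C'$ come from a compactness argument, and Theorem~\ref{explicit} gives explicit constants at the price of a larger exponent.

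Smoothness is used only through a weaker property of the pair $(A_1,A_2)$, which we call \emph{rigidity} (Definition~\ref{defrigid}). If the quadratic polynomial $I_n+\lambda A_1+\lambda^2A_2$ is itself hyperstable, then rigidity is also necessary for a bound on the norm (Corollary~\ref{iff}). We do not decide whether it is necessary for the other pairs.

As an application we extend the classical limit theory to matrices. If polynomials hyperstable with respect to $H$ converge coefficientwise to $I_n+\lambda A_1+\lambda^2A_2+\cdots$ with a rigid pair $(A_1,A_2)$, then they converge locally uniformly in the whole plane, and such limits are characterised by their Jensen polynomials (Theorem~\ref{limits}). Under a similar rigidity assumption we get a Sz\'asz-type inequality in several variables (Theorem~\ref{several}). The method also yields an analogue of Landau's theorem. Unless the curve \eqref{curve} is a union of lines, the radius of a disc centred at $0$ with respect to which \eqref{P} is hyperstable is bounded in terms of $A_1$ and $A_2$ (Theorem~\ref{Landau}).

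The proofs rest on two observations. The first is that hyperstability converts inequalities between linear functionals on scalar stable polynomials, such as those used in the majorant method of Bernstein and Levin \cite[Chapter IX]{Lev80}, into inequalities between determinants. The second is that all polynomials $y^*P(\lambda)x$ lie in a space of dimension at most $n^2$, whatever the degree. By a theorem of H.~Cartan \cite{Car28}, the zero-free ones fall into at most $n^2$ classes of comparable functions. This leads to the optimal factor in the exponent.

Section~\ref{sPrel} fixes the notation and collects the scalar estimates. Rigid pairs are studied in Section~\ref{sRigid}, and the explicit inequality is proved in Section~\ref{sExpl}. Section~\ref{sCartan} deals with Cartan's theorem and the Landau-type theorem. The main result is proved in Section~\ref{sSharp}, and Section~\ref{sLim} contains the applications.

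\section{Preliminaries}\label{sPrel}

We write $\norm X$ for the spectral norm and $\rho(X)$ for the spectral radius of a matrix $X$, and $\partial=d/d\lambda$. Linear functionals and operators on $\Comp[\lambda]$ act on matrix polynomials entrywise.

\begin{definition}[\cite{SzyW23}]
Let $D\subseteq\Comp$ be open and nonempty. A polynomial $P(\lambda)\in\Comp^{n,n}[\lambda]$ is \emph{stable with respect to $D$} if $\det P(\lambda)$ has no zeros in $D$. It is \emph{hyperstable with respect to $D$} if for every $x\in\Comp^n\setminus\{0\}$ there is $y\in\Comp^n$ such that $y^*P(\lambda)x$ has no zeros in $D$. The same definition is used for polynomials in $\kappa$ variables and the set $D^\kappa$. When no set is mentioned, $D=H$.
\end{definition}

We denote by $Z(P)$ the set of all polynomials $y^*P(\lambda)x$ which have no zeros in $D$. It is closed under multiplication by nonzero scalars and is contained in the span of the $n^2$ entries of $P(\lambda)$. Further, $\HH(A_1,A_2)$ is the set of all polynomials \eqref{P}, of arbitrary degree, which are hyperstable with respect to $H$ and have the given coefficients $A_1,A_2$. Besides $\sigma$ from \eqref{sigma} we use the numbers
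$$
\alpha=|\tr A_2|,\qquad\beta=-\im\tr A_1 .
$$

Hyperstability will enter through the following lemma.

\begin{lemma}\label{transfer}
Let $P(\lambda)$ be hyperstable with respect to $D$ and let $\ell,\ell_0$ be linear functionals on $\Comp[\lambda]$.
\begin{enumerate}[\rm (i)]
\item If $\ell(P)$ is singular, then $\ell(p)=0$ for some $p\in Z(P)$. In particular, $P(\lambda)$ is stable with respect to $D$.
\item If $\ell_0(p)\neq0$ for all $p\in Z(P)$, then $\ell_0(P)$ is invertible and every eigenvalue of $\ell_0(P)^{-1}\ell(P)$ equals $\ell(p)/\ell_0(p)$ for some $p\in Z(P)$.
\item If, in addition, $|\ell(p)|\le c\,|\ell_0(p)|$ for all $p\in Z(P)$, then $|\det\ell(P)|\le c^n|\det\ell_0(P)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\ell(P)x=0$ with $x\ne0$, choose $y$ such that $p=y^*Px\in Z(P)$. Then $\ell(p)=y^*\ell(P)x=0$, which is (i). For (ii) apply (i) to $\ell_0$ and to $\ell-\mu\ell_0$, where $\mu$ is the eigenvalue. Multiplying the eigenvalues gives (iii).
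\end{proof}

The next estimates are classical, cf.\ \cite{Lev80,Kne19}. We include the short proofs.

\begin{lemma}\label{scalar}
Let $p$ be a scalar polynomial with no zeros in $H$.
\begin{enumerate}[\rm (i)]
\item We have $\im(p'/p)\le0$ in $H$, and $(1+w\partial)p$ is stable for every $w\in H$.
\item Let $h_1,\dots,h_k>0$ and $T=\prod_{j=1}^k(1+\ii h_j\partial)$. If $b\in H$, $\re\lambda=\re b$ and $|\im\lambda|\le\im b$, then for every subset $J\subseteq\{1,\dots,k\}$
$$
\Bigl(\prod_{j\in J}h_j\Bigr)\,\bigl|p^{(|J|)}(\lambda)\bigr|\le|(Tp)(b)| .
$$
\item Let $a=\ii s$ with $s>0$ and let $g=p'(a)/p(a)$. Then for every $b\in\Comp$
\begin{equation}\label{interior}
|p(b)|\le|p(a)|\exp\Bigl(|g|\,|b-a|+\frac{|\im g|}{2s}\,|b-a|^2\Bigr),
\end{equation}
and moreover
\begin{equation}\label{lower}
|p(a)|\ge|p(0)|\exp\Bigl(\frac s2\,|\im g|\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
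Let $\zeta_j$ be the zeros of $p$, so that $\im\zeta_j\le0$.

(i) The first claim follows from $p'/p=\sum_j(\lambda-\zeta_j)^{-1}$. At a zero of $p+wp'$ in $H$ we would have $p'/p=-1/w\in H$.

(ii) If $q$ is stable or zero and $h>0$, then $|q+\ii hq'|\ge\max(|q|,h|q'|)$ in $H$, by (i). Replace the factors of $T$ one at a time, by $h_j\partial$ if $j\in J$ and by $1$ otherwise. All polynomials which appear are stable or zero, by (i) and the Gauss--Lucas theorem. Hence the modulus at $b$ never increases. Finally, $|q(\lambda)|\le|q(b)|$ for $q$ stable or zero, since $|\lambda-\zeta|\le|b-\zeta|$ whenever $\im\zeta\le0$.

(iii) We have
$$
|\im g|=\sum_j\frac{s-\im\zeta_j}{|a-\zeta_j|^2}\ge s\sum_j\frac1{|a-\zeta_j|^2}.
$$
Now \eqref{interior} follows by applying $|1+u|\le\exp(\re u+|u|^2/2)$ to $u=(b-a)/(a-\zeta_j)$ and multiplying over $j$. For \eqref{lower} multiply the inequalities
\[
\frac{|\zeta_j|^2}{|a-\zeta_j|^2}=1-\frac{s(s-2\im\zeta_j)}{|a-\zeta_j|^2}\le\exp\Bigl(-\frac{s(s-\im\zeta_j)}{|a-\zeta_j|^2}\Bigr).\qedhere
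\]
\end{proof}

\section{Rigid pairs of matrices}\label{sRigid}

Fix $A_1,A_2\in\Comp^{n,n}$. For $z=(z_0,z_1,z_2)\in\Comp^3$ put
$$
M(z)=z_0I_n+z_1A_1+z_2A_2,\qquad f(z)=\det M(z),\qquad m_z(p)=z_0p(0)+z_1p'(0)+\tfrac12z_2p''(0).
$$
Thus $m_z(P)=M(z)$ for every polynomial \eqref{P}. Let $\Delta=\{z\in\Comp^3:|z_0|+|z_1|+|z_2|\le1\}$.

\begin{definition}\label{defrigid}
The pair $(A_1,A_2)$ is \emph{rigid} if $X=0$ is the only matrix in $\Comp^{n,n}$ such that
\begin{equation}\label{cone}
\det(M(z)+tX)=f(z)\qquad\text{for all }z\in\Comp^3,\ t\in\Comp .
\end{equation}
The pair is \emph{smooth} if the gradient of $f$ does not vanish on $\Comp^3\setminus\{0\}$.
\end{definition}

To make rigidity quantitative, we write $\det(M(z)+tX)=f(z)+\sum_{j=1}^nf_j(z,X)t^j$ and define
$$
\nu(X)=\max_{1\le j\le n}\ \max_{z\in\Delta}|f_j(z,X)|^{1/j},\qquad\delta=\delta(A_1,A_2)=\min_{\norm X=1}\nu(X).
$$
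All our inequalities will be proved for $\nu(P(\lambda))$. The next lemma translates them into bounds on the spectral radius and the norm.

\begin{lemma}\label{nu}
The following holds for all $X\in\Comp^{n,n}$.
\begin{enumerate}[\rm (i)]
\item $\nu(cX)=|c|\,\nu(X)$ for $c\in\Comp$, and $\rho(X)\le2\nu(X)$.
\item $\delta\norm X\le\nu(X)$. The number $\delta$ depends continuously on $(A_1,A_2)$ and is positive if and only if the pair is rigid.
\item If $c\ge1$ and $|\det(M(z)+tX)|\le c$ for all $z\in\Delta$ and $|t|\le1$, then $\nu(X)\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $f_j$ is homogeneous of degree $j$ in $X$. For $z=(1,0,0)$ the numbers $f_j(z,X)$ are, up to sign, the coefficients of the characteristic polynomial of $X$. This polynomial has no root $u$ with $|u|>2\nu(X)$, because then $\sum_{j=1}^n\nu(X)^j|u|^{n-j}<|u|^n$. This shows (i). Statement (ii) holds since $\nu(X)$ is continuous in $(A_1,A_2,X)$ and vanishes exactly when \eqref{cone} is satisfied. Statement (iii) is Cauchy's estimate.
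\end{proof}

We show now that almost all pairs are rigid. The use of the adjugate matrix along the curve is standard in the theory of determinantal representations, see \cite{Vin89}. A related finiteness theorem for generic tuples of three or more matrices is due to Reichstein and Vistoli \cite{ReiV17}.

\begin{theorem}\label{smooth}
Every smooth pair is rigid. The pairs which are not smooth form a proper algebraic subset of $\Comp^{n,n}\times\Comp^{n,n}$.
\end{theorem}

\begin{proof}
For $n=1$ all pairs are smooth and rigid, so let $n\ge2$. A pair fails to be smooth exactly when the discriminant of the form $f$ vanishes. If $A_1$ is diagonal with the $n$-th roots of unity on the diagonal and $A_2$ is the cyclic shift, then $f=z_0^n-(-z_1)^n-(-z_2)^n$ and the pair is smooth. This proves the second claim.

Let the pair be smooth and let $X$ satisfy \eqref{cone}. Since any two projective plane curves meet, $f$ is irreducible. The surface $f=0$ in $\Comp^3$ is singular only at the origin, so the graded ring $\mathcal R=\Comp[z]/(f)$ is an integrally closed domain \cite[Proposition II.8.23]{Har77}. Let $\mathbb K$ be its field of fractions. Note that a form of degree less than $n$ vanishes in $\mathcal R$ only if it vanishes in $\Comp[z]$.

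Over $\mathbb K[t]$ the matrix $M+tX$ has determinant zero, so its adjugate has rank at most one. As $\mathbb K[t]$ is a principal ideal domain, we can write
$$
\adj(M+tX)=(a_0+ta_1+\cdots)(b_0+tb_1+\cdots)^\top,\qquad a_j,b_j\in\mathbb K^n .
$$
Here $a_0b_0^\top=\adj M\ne0$, since the entries of $\adj M$ have degree $n-1$. Consequently $Ma_0=0$ and $b_0^\top M=0$.

We claim that $a_1b_0^\top$ and $a_0b_1^\top$ have entries in $\mathcal R$. Indeed, let $g,h\in\mathbb K[t]$ with $gh\in\mathcal R[t]$, and let $v$ be the valuation at a prime of height one of $\mathcal R$. By Gauss's lemma, $\min_jv(g_j)+\min_kv(h_k)$ is the least valuation of a coefficient of $gh$, and so it is nonnegative. A Noetherian integrally closed domain is the intersection of these valuation rings. Hence all products $g_jh_k$ lie in $\mathcal R$, and the claim follows.

Let $\Gamma_1$ and $\Gamma_2$ be the homogeneous components of degree $n-2$ of $a_1b_0^\top$ and $a_0b_1^\top$, respectively. Then $\Gamma_1M=0$ and $M\Gamma_2=0$ over $\mathcal R$. These are identities of degree $n-1$, so they hold over $\Comp[z]$, where $\det M\neq0$. Thus $\Gamma_1=\Gamma_2=0$. The coefficient $\Gamma$ of $t$ in $\adj(M+tX)$ is homogeneous of degree $n-2$, so $\Gamma=\Gamma_1+\Gamma_2=0$, first over $\mathcal R$ and then over $\Comp[z]$. Comparing the coefficients of $t$ in $(M+tX)\adj(M+tX)=fI_n$ we get $X\adj M=0$. Setting $z=(1,0,0)$ gives $X=0$.
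\end{proof}

A failure of rigidity produces examples like \eqref{PSWex}.

\begin{proposition}\label{nonrigid}
Let $P_0(\lambda)=I_n+\lambda A_1+\lambda^2A_2$ be hyperstable and let $X$ satisfy \eqref{cone}. Then $P_0(\lambda)+q(\lambda)X$ is hyperstable for every scalar polynomial $q(\lambda)$.
\end{proposition}

\begin{proof}
Fix $x\ne0$ and let $L=\{z\in\Comp^3:M(z)x\in\Comp Xx\}$. By \eqref{cone} the form $f$ vanishes on the subspace $L$, so $\dim L\le2$. We claim that there is a stable polynomial $p$ of degree at most two with $m_z(p)=0$ for all $z\in L$. If $L=\{0\}$, take $p=1$. If $\dim L=1$, apply Lemma~\ref{transfer}(i) to $P_0$. If $\dim L=2$, then $L$ is the kernel of a linear form $c_0z_0+c_1z_1+c_2z_2$ which divides $f$. The polynomial $p=c_0+c_1\lambda+c_2\lambda^2$ then divides $f(1,\lambda,\lambda^2)=\det P_0(\lambda)$, so it is stable.

The functional $z\mapsto m_z(p)$ therefore factors through the linear map $z\mapsto M(z)x+\Comp Xx$ with values in $\Comp^n/\Comp Xx$. In other words, there is $y$ with $y^*Xx=0$ and $y^*M(z)x=m_z(p)$ for all $z$. Taking $z=(1,\lambda,\lambda^2)$ we obtain $y^*(P_0(\lambda)+q(\lambda)X)x=p(\lambda)$.
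\end{proof}

\begin{example}
A pair with a nontrivial common invariant subspace is not rigid: bring it to block upper-triangular form and let $X$ be nonzero only in the off-diagonal block. Triangularity is not the only obstruction. The well known matrices
$$
A_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}
$$
have no nontrivial common invariant subspace, but $f=z_0^3$, so \eqref{cone} holds with $X=A_1$. All linear combinations of $A_1,A_2$ are nilpotent. Hence a vector $x\neq0$ is never in the span of $A_1x$ and $A_2x$, and there is $y$ with $y^*P_0(\lambda)x\equiv1$. Thus Proposition~\ref{nonrigid} applies to this pair.
\end{example}

\section{A Sz\'asz-type inequality with explicit constants}\label{sExpl}

We begin with a bound on the determinants which will serve as majorants. Its proof follows the proof of the scalar inequality \eqref{dB}.

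\begin{lemma}\label{detbound}
Let $P\in\HH(A_1,A_2)$. Then $\beta\ge0$ and $\sigma\ge0$. Further, let $k\ge0$, let $s,h_1,\dots,h_k>0$, and put $T=\prod_{j=1}^k(1+\ii h_j\partial)$ and $Y=s+h_1+\dots+h_k$. Then
$$
1\le|\det(TP)(\ii s)|\le\exp\Bigl(\beta Y+\frac\sigma2Y^2+\alpha\sum_{j=1}^kh_j^2\Bigr).
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{scalar}, for stable $p$ we have $(Tp)(\ii s)\neq0$ and $|p(0)|\le|(Tp)(\ii s)|$. The lower bound follows from Lemma~\ref{transfer}(iii).

Put $\theta=\sum_jh_j^2$ and consider the matrix polynomial
$$
F(w)=\Bigl(\prod_{j=1}^k(1+wh_j\partial)P\Bigr)(ws)=I_n+wYA_1+w^2(Y^2-\theta)A_2+\cdots .
$$
By Lemmas~\ref{scalar}(i) and \ref{transfer}(i), $F(w)$ is invertible for $w\in H$. Hence $\det F(w)=\prod_j(1+b_jw)$ with $\im b_j\le0$. Expanding $\log\det F=\tr\log F$ at $w=0$ we find
$$
\sum_jb_j=Y\tr A_1,\qquad\sum_jb_j^2=Y^2\tr(A_1^2-2A_2)+2\theta\tr A_2 .
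$$
Therefore $\sum_j|\im b_j|=\beta Y$ and
$$
\sum_j(\re b_j)^2=\re\sum_jb_j^2+\sum_j(\im b_j)^2\le\sigma Y^2+2\alpha\theta .
$$
The case $k=0$ shows that $\beta,\sigma\ge0$. Finally,
$$
|1+\ii b_j|^2=(1+|\im b_j|)^2+(\re b_j)^2\le\exp\bigl(2|\im b_j|+(\re b_j)^2\bigr),
$$
and $F(\ii)=(TP)(\ii s)$.
\end{proof}

We can now prove the first Sz\'asz-type inequality. Since $\nu$ need not be subadditive, we estimate the Taylor coefficients of $f_j(z,P(\lambda))$ rather than those of $P(\lambda)$.

\begin{theorem}\label{explicit}
Let $P\in\HH(A_1,A_2)$ and put
$$
E(\lambda)=11\cdot2^n\exp\Bigl(\beta(2+3|\lambda|)+n\bigl(\tfrac\sigma2+\alpha\bigr)(2+3|\lambda|)^2\Bigr).
$$
Then $\nu(P(\lambda))\le E(\lambda)$ and $\rho(P(\lambda))\le2E(\lambda)$ for all $\lambda\in\Comp$. If the pair $(A_1,A_2)$ is rigid, then also $\norm{P(\lambda)}\le\delta^{-1}E(\lambda)$.
\end{theorem}

\begin{proof}
Let $\Theta(Y)=\exp(\beta Y+(\frac\sigma2+\alpha)Y^2)$. Fix $z\in\Delta$, $j\in\{1,\dots,n\}$ and $r>0$. For $k\ge0$ let $p_{[k]}$ denote the Taylor polynomial of order $k$ of $p$ at $0$. Put
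$$
T=(1+\ii\partial)^2(1+\ii h\partial)^k,\qquad h=jr/k,
$$
where the last factor is omitted if $k=0$. Let $p$ be stable and $s>0$. Lemma~\ref{scalar}(ii) gives $|m_z(p)|\le|(Tp)(\ii s)|$ and, for $|w|=r$,
$$
|p_{[k]}(w)|\le\sum_{m=0}^k\frac{r^m}{m!}\,|p^{(m)}(0)|\le\sum_{m=0}^k\frac{(k/j)^m}{m!}\,|(Tp)(\ii s)|\le e^{k/j}|(Tp)(\ii s)| .
$$
We apply Lemmas~\ref{transfer}(iii) and \ref{detbound} and let $s\to0$. This yields
$$
\bigl|\det\bigl(M(z)+te^{-k/j}P_{[k]}(w)\bigr)\bigr|\le2^n\Theta(2+jr),\qquad|t|\le1,\ |w|=r .
$$
By Cauchy's estimate in $t$ we get $|f_j(z,P_{[k]}(w))|\le2^ne^k\Theta(2+jr)$ for $|w|=r$. The polynomials $f_j(z,P(w))$ and $f_j(z,P_{[k]}(w))$ have the same coefficient of $w^k$. By Cauchy's estimate in $w$, its modulus is at most $2^n(e/r)^k\Theta(2+jr)$.

Let $\lambda\ne0$, $r=3|\lambda|$ and $Y=2+3|\lambda|$. Since $\sum_{k\ge0}(e/3)^k<11$, we obtain
$$
|f_j(z,P(\lambda))|\le11\cdot2^n\,\Theta(jY).
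$$
Taking the $j$-th root gives $\nu(P(\lambda))\le E(\lambda)$, which extends to $\lambda=0$ by continuity. The remaining claims follow from Lemma~\ref{nu}.
\end{proof}

\begin{corollary}\label{iff}
Assume that $I_n+\lambda A_1+\lambda^2A_2$ is hyperstable. Then the following conditions are equivalent:
\begin{enumerate}[\rm (a)]
\item the pair $(A_1,A_2)$ is rigid;
\item there are $C,c>0$ such that $\norm{P(\lambda)}\le Ce^{c|\lambda|^2}$ for all $P\in\HH(A_1,A_2)$ and $\lambda\in\Comp$;
\item the set $\{P(\lambda_0):P\in\HH(A_1,A_2)\}$ is bounded for some $\lambda_0\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{explicit} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. If (a) fails, then Proposition~\ref{nonrigid} with $q(\lambda)=t\lambda^3$, $t\to\infty$, shows that (c) fails.
\end{proof}

For $n\ge2$ hyperstability cannot be weakened to stability in Theorem~\ref{explicit}, whatever the pair $(A_1,A_2)$.

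\begin{example}\label{exstable}
Let $n\ge2$, let $P(\lambda)$ in \eqref{P} be stable and let $e_1,\dots,e_n$ be the standard basis of $\Comp^n$. The polynomials
$$
P_t(\lambda)=P(\lambda)(I_n+t\lambda^3e_1e_2^*)(I_n+t\lambda^3e_2e_1^*),\qquad t\in\Comp,
$$
all have the same determinant and the same coefficients $A_1,A_2$. The coefficient of $t^2$ in $\tr P_t(\lambda)$ is $\lambda^6e_1^*P(\lambda)e_1$. Hence, for all but finitely many $\lambda$, we have $\rho(P_t(\lambda))\to\infty$ as $t\to\infty$.
\end{example}

\section{Cartan's theorem and a Landau-type theorem for matrix polynomials}\label{sCartan}

We need the following part of a theorem of Cartan \cite[p.~312]{Car28}, see also \cite[Chapter VIII]{Lan87} and \cite[Theorem 1.9]{Yam23}. It is trivial for $k=2$.

\begin{theorem}[Cartan]\label{Cartan}
Let $k\ge2$ and consider a sequence of $k$-tuples $(g_1,\dots,g_k)$ of holomorphic functions without zeros in the unit disc, such that $g_1+\dots+g_k=0$. Then there are a set $J\subseteq\{1,\dots,k\}$, an index $j_0\in J$ and a subsequence along which the quotients $g_j/g_{j_0}$ $(j\in J)$ are locally uniformly bounded and $\sum_{j\in J}g_j/g_{j_0}\to0$ locally uniformly.
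\end{theorem}

\begin{lemma}\label{classes}
Let $D$ be an open disc or half-plane, let $a\in D$, let $K\subset D$ be compact and let $N\ge1$. There is $C_0\ge1$ with the following property. Let $Z$ be a nonempty set of holomorphic functions without zeros in $D$, which equal $1$ at $a$ and span a space of dimension at most $N$. Then there are $q_1,\dots,q_N\in Z$, not necessarily distinct, such that every $q\in Z$ satisfies
$$
C_0^{-1}\le|q/q_k|\le C_0\quad\text{on }K
$$
for some $k\in\{1,\dots,N\}$.
\end{lemma}

\begin{proof}
By a conformal mapping we may assume that $D$ is the unit disc. Call two functions $C$-close if the modulus of their quotient lies in $[C^{-1},C]$ on $K$. It suffices to find $C_0$ such that among any $N+1$ elements of any such set $Z$ two are $C_0$-close. Indeed, a maximal subset of $Z$ with no two elements $C_0$-close then provides $q_1,\dots,q_N$.

Suppose that for every integer $m\geq1$ there are $N+1$ elements of some such set, no two of which are $m$-close. They satisfy a nontrivial linear relation. Passing to a subsequence, we may assume that the number of its nonzero terms does not depend on $m$, and we apply Theorem~\ref{Cartan} to these terms $g_j$. By Montel's theorem we may also assume that the quotients $g_j/g_{j_0}$ $(j\in J)$ converge locally uniformly. The limits sum to zero and one of them is $1$. Hence for some $j\ne j_0$ the limit is not identically zero, and by Hurwitz's theorem it has no zeros. Dividing $g_j/g_{j_0}$ by its value at $a$, we see that two of the original functions are $C$-close with $C$ independent of $m$. This is a contradiction.
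\end{proof}

Note that the same $C_0$ serves when $D$, $a$ and $K$ are dilated simultaneously.

Recall that a pair $(A_1,A_2)$ has \emph{property L} of Motzkin and Taussky \cite{MotT52} if $f(z)$ is a product of linear forms. For $n\ge2$ no smooth pair has this property. As a first use of Lemma~\ref{classes} we show that, in the absence of property L, hyperstability restricts the size of the domain, just as the omission of two values does in Landau's theorem.

\begin{theorem}\label{Landau}
If $(A_1,A_2)$ does not have property L, then there is $R=R(A_1,A_2)>0$ such that no polynomial \eqref{P} with these coefficients $A_1,A_2$, of any degree, is hyperstable with respect to the disc $\{|\lambda|<R\}$.
\end{theorem}

\begin{proof}
Let $P(\lambda)$ be hyperstable with respect to $\{|\lambda|<R\}$, where $R\ge2$. Apply Lemma~\ref{classes} with $a=0$, $K=\{|\lambda|\le R/2\}$, $N=n^2$ and $Z=\{p\in Z(P):p(0)=1\}$. The constant $C_0$ depends only on $n$. Let $v(p)\in\Comp^3$ be the vector of the first three Taylor coefficients of $p$, so that $m_z(p)=z^\top v(p)$.

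Every $p\in Z$ can be written as $p=q_k\cdot(1+h_1\lambda+h_2\lambda^2+\cdots)$ with $|h_j|\le C_0(2/R)^j$. Hence $\norm{v(p)-v(q_k)}\le4C_0R^{-1}\norm{v(q_k)}$. If $f(z)=0$, then $z^\top v(p)=0$ for some $p\in Z$, by Lemma~\ref{transfer}(i). Thus the unit vectors $u_k=v(q_k)/\norm{v(q_k)}$ satisfy
$$
\min_{k}|z^\top u_k|\le4C_0R^{-1}\norm z\qquad\text{whenever }f(z)=0 .
$$
Suppose this were possible for arbitrarily large $R$. Passing to convergent subsequences of the vectors $u_k$, we would find $n^2$ planes through the origin which cover the zero set of $f$. Then $f$ would be a product of linear forms.
\end{proof}

There is no such theorem for stability. For any $A_1,A_2$ and any disc, the Taylor polynomials of $\exp(\lambda A_1+\lambda^2(A_2-\frac12A_1^2))$ of sufficiently high order are stable with respect to that disc.

\section{The inequality with the optimal factor in the exponent}\label{sSharp}

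By Lemma~\ref{transfer}, for $a,b\in H$ each eigenvalue of $P(a)^{-1}P(b)$ equals $p(b)/p(a)$ for a stable polynomial $p$, and \eqref{interior} bounds this quotient in terms of $p'(a)/p(a)$. The difficulty is that $p'(a)/p(a)$ may be much larger than the eigenvalues of $P(a)^{-1}P'(a)$. The following proposition will select, among the classes from Lemma~\ref{classes}, one for which this does not happen and which still controls the spectral radius.

\begin{proposition}\label{select}
Let $n,N\ge1$, $C_0\ge1$ and $\eta>0$. There is $C_1\ge1$ with the following property. Let $B,X\in\Comp^{n,n}$ with $\rho(B)\le1$, let $\gamma_1,\dots,\gamma_N\in\Comp$ and let $w_1,\dots,w_N>0$. Assume that for every $t\in\Comp$ and every eigenvalue $u$ of $B+tX$ there is $k$ with
\begin{equation}\label{cover}
C_0^{-1}|t|w_k-C_1^{-1}\le|u-\gamma_k|\le C_0|t|w_k+C_1^{-1}.
\end{equation}
Then there is $k$ such that $\gamma_k$ lies within distance $\eta$ of an eigenvalue of $B$ and $\rho(X)\le C_1w_k$.
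\end{proposition}

\begin{proof}
Suppose that for every integer $m\ge1/\eta$ the statement with $C_1=m$ fails for some data $B_m,X_m,\gamma_{m,k},w_{m,k}$. By \eqref{cover} with $t=0$, some $\gamma_{m,k}$ lies within distance $\eta$ of an eigenvalue of $B_m$. As the conclusion fails, $\rho(X_m)>0$. Consider
$$
\Psi_m(u,t)=\det(uI_n-B_m-tX_m).
$$
Its homogeneous part of degree $n$ is $\det(uI_n-tX_m)$, so $\Psi_m$ depends on $t$.

Multiplying $X_m$ and all $w_{m,k}$ by a common positive number affects neither the assumption nor the conclusion. Hence we may assume that the largest modulus of a coefficient of $\Psi_m$ at a monomial containing $t$ equals $1$. Then $\rho(X_m)\le2$. The other coefficients are bounded, since $\rho(B_m)\le1$. Passing to a subsequence we get, for all $k$,
$$
\Psi_m\to\Psi,\qquad\gamma_{m,k}\to\gamma_k\in\Comp\cup\{\infty\},\qquad\frac{w_{m,k}}{1+|\gamma_{m,k}|}\to\omega_k\in[0,\infty].
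$$
The polynomial $\Psi$ is monic of degree $n$ in $u$ and depends on $t$. Put $\chi_k(u)=|u-\gamma_k|/(1+|\gamma_k|)$ if $\gamma_k$ is finite, and $\chi_k(u)=1$ otherwise.

Let $\Psi(u,t)=0$ with $t\ne0$. Then $u$ is a limit of roots of $\Psi_m(\cdot,t)$, and these satisfy \eqref{cover} with the same $k$ for infinitely many $m$. Dividing by $1+|\gamma_{m,k}|$ and passing to the limit, we obtain
\begin{equation}\label{limitcover}
\omega_k<\infty\qquad\text{and}\qquad\chi_k(u)\le C_0|t|\omega_k
\end{equation}
from the left and the right inequality in \eqref{cover}, respectively.

The polynomial $\Psi$ has an irreducible factor $\Psi_*$ which is monic of positive degree in $u$ and depends on $t$. Let $u_0$ be a root of $\Psi_*(\cdot,0)$. As $u-u_0$ does not divide $\Psi_*$, the polynomial $\Psi_*(u_0,\cdot)$ is nonzero. Hence there are zeros $(u_j,t_j)\to(u_0,0)$ of $\Psi_*$ with $t_j\ne0$ and $u_j\ne u_0$. Infinitely many of them satisfy \eqref{limitcover} with the same $k$. In the limit $\chi_k(u_0)=0$, that is, $\gamma_k=u_0$. Then $\chi_k(u_j)>0$, so \eqref{limitcover} gives $\omega_k>0$.

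Since $\Psi(u_0,0)=0$, the point $u_0$ is a limit of eigenvalues of $B_m$. Thus for large $m$ the point $\gamma_{m,k}$ lies within distance $\eta$ of an eigenvalue of $B_m$, and $\rho(X_m)\le2\le mw_{m,k}$. This contradicts the choice of the data.
\end{proof}

We come to the main result of the paper.

\begin{theorem}\label{sharp}
For all $n\ge1$, $\Lambda>0$ and $\eps>0$ there is $C=C(n,\Lambda,\eps)$ such that the following holds. Let $P(\lambda)=I_n+\lambda A_1+\lambda^2A_2+\dots+\lambda^dA_d$ be hyperstable with respect to $H$, let $\norm{A_1},\norm{A_2}\le\Lambda$, and let $\sigma$ be given by \eqref{sigma}. Then for all $\lambda\in\Comp$:
\begin{enumerate}[\rm (i)]
\item $\rho(P(\lambda))\le2C\exp\bigl((\frac\sigma2+\eps)|\lambda|^2\bigr)$;
\item if the pair $(A_1,A_2)$ is rigid, in particular if it is smooth, then
$$
\norm{P(\lambda)}\le\frac C{\delta(A_1,A_2)}\exp\Bigl(\bigl(\tfrac\sigma2+\eps\bigr)|\lambda|^2\Bigr).
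$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{nu} and Theorem~\ref{smooth} it suffices to show that
\begin{equation}\label{goal}
\nu(P(\lambda))\le C\exp\bigl((\tfrac\sigma2+\eps)|\lambda|^2\bigr).
\end{equation}
Below, $c_1,c_2$ are positive constants which depend only on $n$ and $\Lambda$. The number $\eta\in(0,1)$ will be chosen at the end, in terms of $n,\Lambda,\eps$. By Theorem~\ref{explicit} we may assume that $|\lambda|$ exceeds any given bound depending on $n,\Lambda,\eta$. Fix such a $\lambda$ and put
$$
s=\eta|\lambda|,\qquad a=\ii s,\qquad b=a+\re\lambda+\ii|\im\lambda|,\qquad Q=(1+\ii\partial)^2P .
$$
Then $|b-a|=|\lambda|$, and we may assume that $s\ge1/\eta$. By Lemma~\ref{scalar}(i) the polynomial $Q$ is hyperstable. By Lemmas~\ref{transfer}(ii) and \ref{scalar}(i), for $w\in H$ all eigenvalues of $G(w)=Q(w)^{-1}Q'(w)$ lie in the closed lower half-plane.

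\smallskip
\emph{Step 1.} We show that, for a suitable $c_1$, every eigenvalue $\mu$ of $G(a)$ satisfies
\begin{equation}\label{mu}
|\im\mu|\le\sigma s+c_1,\qquad|\mu|\le c_1s .
\end{equation}
Lemma~\ref{detbound} gives $|\det Q|\ge1$ on the positive imaginary axis, hence also at $0$, and
\begin{equation}\label{detQ}
0\le\log|\det Q(a)|\le\beta(s+2)+\tfrac\sigma2(s+2)^2+2\alpha\le c_2s^2 .
\end{equation}
Apply \eqref{lower} to the stable polynomial $\det Q$, whose logarithmic derivative is $\tr G$. As the imaginary parts of the eigenvalues of $G(a)$ are all nonpositive, we get
$$
|\im\mu|\le|\im\tr G(a)|\le\frac2s\log|\det Q(a)|\le\sigma s+c_1 .
$$

For the second inequality we use a Schwarz lemma argument for spectra, in the spirit of \cite{RanW91}. For $w\in H$ the eigenvalues of $U(w)=I_n+\ii G(w)$ have real parts at least $1$. Hence, by Lemma~\ref{detbound},
$$
\rho(U(\ii))\le|\det U(\ii)|=\frac{|\det((1+\ii\partial)^3P)(\ii)|}{|\det Q(\ii)|}\le L:=e^{4\beta+8\sigma+3\alpha}.
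$$
Let $\tau=1+\ii\mu$. The function
$$
\varphi(w)=\frac{\det(U(w)-\tau I_n)}{\det(U(w)+\bar\tau I_n)}
$$
maps $H$ holomorphically into the unit disc and vanishes at $a$. By the Schwarz lemma $|\varphi(\ii)|\le1-2/(s+1)$. On the other hand, if $|\tau|>2L$, then
$$
|\varphi(\ii)|\ge\Bigl(\frac{|\tau|-L}{|\tau|+L}\Bigr)^n\ge\Bigl(1-\frac{2L}{|\tau|}\Bigr)^n\ge1-\frac{2nL}{|\tau|}.
$$
Thus in any case $|\mu|\le|\tau|\le nL(s+1)\le2nLs$, and \eqref{mu} follows after enlarging $c_1$.

\smallskip
\emph{Step 2.} We estimate the spectral radius of $X=Q(a)^{-1}Q(b)$. Apply Lemma~\ref{classes} with $D=H$, $N=n^2$,
$$
Z=\{q\in Z(Q):q(a)=1\},\qquad K=\{w:|w-a|\le s/\eta,\ \im w\ge s/2\}.
$$
By invariance under dilations, $C_0$ depends only on $n$ and $\eta$. The set $K$ contains $b$ and the disc $|w-a|\le s/2$. Put $w_k=|q_k(b)|$. Using Cauchy's estimate for $q/q_k$, we see that for every $q\in Z$ there is $k$ with
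\begin{equation}\label{class}
C_0^{-1}w_k\le|q(b)|\le C_0w_k,\qquad|q'(a)-q_k'(a)|\le2C_0/s .
\end{equation}

Let $B=G(a)/(c_1s)$ and $\gamma_k=q_k'(a)/(c_1s)$. Then $\rho(B)\le1$ by \eqref{mu}. Let $C_1$ be the constant from Proposition~\ref{select}, which also depends only on $n$ and $\eta$. We may assume that $c_1s^2\ge2C_0C_1$. By Lemma~\ref{transfer}(ii), every eigenvalue of $B+tX$ has the form $q'(a)/(c_1s)+tq(b)$ with $q\in Z$. Hence \eqref{class} implies \eqref{cover}. Proposition~\ref{select} and \eqref{mu} now give an index $k$ with
$$
\rho(X)\le C_1|q_k(b)|,\qquad|q_k'(a)|\le2c_1s,\qquad|\im q_k'(a)|\le\sigma s+c_1+\eta c_1s\le(\sigma+2c_1\eta)s .
$$
Applying \eqref{interior} to $q_k$ we conclude that
\begin{equation}\label{rhoX}
\rho(X)\le C_1\exp\bigl((\tfrac\sigma2+3c_1\eta)|\lambda|^2\bigr).
\end{equation}

\smallskip
\emph{Step 3.} We pass from $X$ to $P(\lambda)$. For $z\in\Delta$ and $|t|\le1$ put
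$$
V_1=Q(a)+\tfrac12M(z),\qquad V_2=Q(b)+\tfrac t2P(\lambda).
$$
Let $p\in Z(P)$ and $q=(1+\ii\partial)^2p$. Then $q/q(a)\in Z$, and by Lemma~\ref{scalar}(ii)
$$
|m_z(p)|\le|q(a)|,\qquad|p(\lambda)|\le|q(b)| .
$$
By Lemma~\ref{transfer}, the matrix $V_1$ is invertible, $|\det V_1|\le(3/2)^n|\det Q(a)|$, and every eigenvalue of $V_1^{-1}V_2$ has the form
$$
\frac{q(b)+\frac t2p(\lambda)}{q(a)+\frac12m_z(p)} .
$$
In view of \eqref{class}, its modulus lies in one of the $N$ intervals $[w_k/(3C_0),\,3C_0w_k]$.

The function $(z,t)\mapsto\log\rho(V_1^{-1}V_2)$ is continuous on a connected set. Its range is therefore an interval, which contains $\log\rho(X)$ and is covered by $N$ intervals of length $2\log(3C_0)$. Hence
$$
\rho(V_1^{-1}V_2)\le S:=(3C_0)^{2N}\rho(X).
$$
For $|v_1|=|v_2|=1$ it follows that $|\det(v_1V_1+v_2V_2/S)|\le2^n|\det V_1|\le3^n|\det Q(a)|$. Replacing $z$ by $z/v_1$ and $t$ by $t/v_2$ we get
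$$
\Bigl|\det\Bigl(v_1Q(a)+\frac{v_2}SQ(b)+\frac12M(z)+\frac t{2S}P(\lambda)\Bigr)\Bigr|\le3^n|\det Q(a)|
$$
for all $z\in\Delta$, $|t|\le1$ and $|v_1|=|v_2|=1$. By the maximum principle this holds also for $v_1=v_2=0$. Lemma~\ref{nu}(iii) gives $\nu(P(\lambda)/S)\le6^n|\det Q(a)|$. Together with \eqref{detQ} and \eqref{rhoX} this yields
$$
\nu(P(\lambda))\le6^n(3C_0)^{2N}C_1\exp\bigl((\tfrac\sigma2+3c_1\eta+c_2\eta^2)|\lambda|^2\bigr).
$$
Choosing $\eta$ with $3c_1\eta+c_2\eta^2\le\eps$ we obtain \eqref{goal}.
\end{proof}

\begin{remark}
If $\det P(\lambda)=1+a_1\lambda+a_2\lambda^2+\cdots$, then $|a_1|^2-2\re a_2=\sigma+\beta^2$. Assume that the pair is rigid and that $\tr A_1$ is not real, and take $\eps=\beta^2/4$. Theorem~\ref{sharp} then shows that the bound \eqref{dB} for the determinant of $P(\lambda)$ is also a bound for its norm, up to a factor depending only on $A_1$ and $A_2$.
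\end{remark}

The next example shows that $\HH(A_1,A_2)$ is nonempty for an open set of pairs and that the factor $1/2$ is optimal, even for smooth pairs.

\begin{example}\label{exsharp}
Let $\gamma\ge0$ and $\norm{E_1}+\norm{E_2}<1/(2\sqrt n)$. For $m\ge1$ put
$$
F(\lambda)=(1-\ii\lambda)^2I_n+\lambda E_1+\lambda^2E_2,\qquad P_m(\lambda)=\diag\Bigl(\bigl(1-\tfrac{\gamma\lambda^2}{2m}\bigr)^m,1,\dots,1\Bigr)F(\lambda).
$$
Given $x\ne0$, let $x_j$ be its entry of the largest modulus. For $\lambda\in H$ we have $|1-\ii\lambda|^2\ge\max(|\lambda|,|\lambda|^2)$, and so
$$
|e_j^*F(\lambda)x|\ge\tfrac12|1-\ii\lambda|^2|x_j|>0 .
$$
The choice $y=e_j$ shows that $P_m\in\HH(A_1,A_2)$, where
$$
A_1=-2\ii I_n+E_1,\qquad A_2=-I_n+E_2-\tfrac\gamma2e_1e_1^* .
$$
For each $\gamma$ these pairs fill an open set, so almost all of them are smooth. For $\gamma=0$ they satisfy the assumption of Corollary~\ref{iff}.

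Here $|\sigma-\gamma|$ is bounded by a constant depending only on $n$, while for $s\to+\infty$
$$
\sup_m\norm{P_m(\ii s)}\ge\sup_m\rho(P_m(\ii s))\ge\frac1n\lim_{m\to\infty}|\tr P_m(\ii s)|\ge\frac1{2n}e^{\gamma s^2/2}-O(s^2).
$$
Taking $\gamma$ large we see that in neither part of Theorem~\ref{sharp} can $\sigma/2$ be replaced by $c\sigma$ with $c<1/2$. Further, one cannot take $\eps=0$, even for $n=1$. Indeed, the polynomials $(1-\ii\lambda)(1-\frac{\lambda^2}{2m})^m$ have $\sigma=1$, and their values at $\ii s$ tend to $(1+s)e^{s^2/2}$.
\end{example}

\section{Limits of hyperstable polynomials and the case of several variables}\label{sLim}

We now extend to matrices the theorem of Lindwart and P\'olya \cite{LinP14} and the description of limits by Jensen polynomials, cf.\ \cite[Chapter VIII]{Lev80}. For a formal power series $F(\lambda)=\sum_{j\ge0}\lambda^jA_j$ the Jensen polynomials are
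$$
(J_kF)(w)=\bigl((1+w\partial)^kF\bigr)(0)=\sum_{j=0}^k\frac{k!}{(k-j)!}\,w^jA_j .
$$

\begin{theorem}\label{limits}
Let $F(\lambda)=I_n+\lambda A_1+\lambda^2A_2+\cdots$ be a formal power series such that the pair $(A_1,A_2)$ is rigid. Then the following conditions are equivalent:
\begin{enumerate}[\rm (a)]
\item $F$ is entire and is a locally uniform limit on $\Comp$ of hyperstable polynomials;
\item $F$ is a coefficientwise limit of hyperstable polynomials;
\item for every $k\ge1$ the polynomial $J_kF$ is a limit of hyperstable polynomials of degree at most $k$.
\end{enumerate}
If they hold, then every sequence as in {\rm(b)} converges locally uniformly on $\Comp$, and $F$ satisfies the inequalities of Theorem~\ref{sharp}.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Let $P_m$ be a sequence as in (b). Then $P_m(0)\to I_n$, and for large $m$ the polynomials $P_m(0)^{-1}P_m(\lambda)$ are hyperstable and of the form \eqref{P}. Their coefficients of $\lambda$ and $\lambda^2$ tend to $A_1$ and $A_2$. By Theorem~\ref{explicit} and the continuity of $\delta$ they are locally uniformly bounded on $\Comp$. Since the Taylor coefficients converge, Montel's theorem shows that $P_m\to F$ locally uniformly. This gives (a), and the inequalities of Theorem~\ref{sharp} pass to the limit.

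Assume (b) again. For $s>0$ the polynomial $w\mapsto((1+w\partial)^kP_m)(\ii s)$ has degree at most $k$, and it is hyperstable by Lemma~\ref{scalar}(i). Letting $s\to0$ and then $m\to\infty$ we get (c). Conversely, if (c) holds, then each $(J_kF)(\lambda/k)$ is a limit of hyperstable polynomials. As $k\to\infty$, the polynomials $(J_kF)(\lambda/k)$ tend to $F$ coefficientwise, so a diagonal argument gives (b).
\end{proof}

The rigidity assumption cannot be omitted. The polynomials \eqref{PSWex} tend to $I_2$ coefficientwise as $d\to\infty$, but they diverge for $|\lambda|>1$.

We end with a matrix counterpart of the multivariate inequalities from \cite{BorB09,Kne19}.

\begin{theorem}\label{several}
Let $P(\zeta)=I_n+P_1(\zeta)+P_2(\zeta)+\dots+P_d(\zeta)$ be a matrix polynomial in $\zeta\in\Comp^\kappa$, where $P_k$ is homogeneous of degree $k$. Assume that $P$ is hyperstable with respect to $H^\kappa$ and that the pair $(P_1(v_0),P_2(v_0))$ is rigid for some $v_0\in(0,\infty)^\kappa$. Then
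$$
\norm{P(\zeta)}\le C\exp\bigl(c\norm\zeta_\infty^2\bigr),\qquad\zeta\in\Comp^\kappa,
$$
where $C$ and $c$ depend only on $P_1$ and $P_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{nu}(ii) there is a closed cube $K\subset(0,\infty)^\kappa$ with $v_0$ in its interior, on which $\delta(P_1(v),P_2(v))$ is bounded away from zero. For $v\in K$ the polynomial $\lambda\mapsto P(\lambda v)$ belongs to $\HH(P_1(v),P_2(v))$. Theorem~\ref{explicit} gives $\norm{P(\lambda v)}\le C'e^{c'|\lambda|^2}$ for all $v\in K$, with $C',c'$ depending only on $P_1,P_2$. By Cauchy's estimate, $\norm{P_k(v)}\le C'e^{c'r^2}r^{-k}$ for $v\in K$, $r>0$ and $k\ge0$, where $P_0=I_n$.

We apply in each variable Bernstein's inequality for the growth of a polynomial off an interval. It provides $L=L(K)$ such that a polynomial of degree at most $k$ which is bounded by $1$ on $K$ is bounded by $L^k$ on the closed unit polydisc. Applying this to $y^*P_kx$ with unit vectors $x,y$, and using homogeneity, we get
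$$
\norm{P_k(\zeta)}\le C'e^{c'r^2}\bigl(L\norm\zeta_\infty/r\bigr)^k .
$$
For $\zeta\ne0$ take $r=2L\norm\zeta_\infty$ and sum over $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BorB09} J.~Borcea and P.~Br\"and\'en, The Lee--Yang and P\'olya--Schur programs. I. Linear operators preserving stability, \emph{Invent. Math.} 177 (2009), 541--569.

\bibitem{deB61} L.~de Branges, Some Hilbert spaces of entire functions. II, \emph{Trans. Amer. Math. Soc.} 99 (1961), 118--152.

\bibitem{Car28} H.~Cartan, Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications, \emph{Ann. Sci. \'Ecole Norm. Sup.} 45 (1928), 255--346.

\bibitem{Har77} R.~Hartshorne, \emph{Algebraic Geometry}, Springer, New York, 1977.

\bibitem{Kne19} G.~Knese, Global bounds on stable polynomials, \emph{Complex Anal. Oper. Theory} 13 (2019), 1895--1915.

\bibitem{Lan87} S.~Lang, \emph{Introduction to Complex Hyperbolic Spaces}, Springer, New York, 1987.

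\bibitem{Lev80} B.~Ya.~Levin, \emph{Distribution of Zeros of Entire Functions}, Amer. Math. Soc., Providence, 1980.

\bibitem{LinP14} E.~Lindwart and G.~P\'olya, \"Uber einen Zusammenhang zwischen der Konvergenz von Polynomfolgen und der Verteilung ihrer Wurzeln, \emph{Rend. Circ. Mat. Palermo} 37 (1914), 297--304.

\bibitem{MotT52} T.~S.~Motzkin and O.~Taussky, Pairs of matrices with property L, \emph{Trans. Amer. Math. Soc.} 73 (1952), 108--114.

\bibitem{PSW} P.~Pikul, O.~J.~Szyma\'nski and M.~Wojtylak, The Sz\'asz inequality for matrix polynomials and functional calculus, arXiv:2406.08965.

\bibitem{RanW91} T.~J.~Ransford and M.~C.~White, Holomorphic self-maps of the spectral unit ball, \emph{Bull. London Math. Soc.} 23 (1991), 256--262.

\bibitem{ReiV17} Z.~Reichstein and A.~Vistoli, On the dimension of the locus of determinantal hypersurfaces, arXiv:1602.08623.

\bibitem{Sza43} O.~Sz\'asz, On sequences of polynomials and the distribution of their zeros, \emph{Bull. Amer. Math. Soc.} 49 (1943), 377--383.

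\bibitem{SzyW23} O.~J.~Szyma\'nski and M.~Wojtylak, Stability of matrix polynomials in one and several variables, \emph{Linear Algebra Appl.} 670 (2023), 42--67.

\bibitem{Vin89} V.~Vinnikov, Complete description of determinantal representations of smooth irreducible curves, \emph{Linear Algebra Appl.} 125 (1989), 103--140.

\bibitem{Yam23} K.~Yamanoi, Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties, arXiv:2304.05715.

\end{thebibliography}

\end{document}
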